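\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ON}{\mathcal{ON}}
\newcommand{\SON}{\mathcal{SON}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title[Orthogonal approximations of quasi-polynomial rank]{Complex symmetric tensors of fixed mode size have orthogonal approximations of quasi-polynomial rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many mutually orthogonal rank-one terms are needed to approximate a symmetric tensor in $(\C^n)^{\otimes d}$. For fixed $n\ge2$ and fixed relative error, the worst-case answer is $\exp\Theta(\log^2d)$, and one family of terms serves all symmetric tensors at once. For strongly orthogonal terms it is $\exp\Theta(d)$. We also bound the worst-case factor, over all orders, by which the captured squared norm drops when a rank-$r$ approximation is required to be symmetric. Under orthogonality this factor is $\exp\Theta(\sqrt{\log r})$ for $n=2$, and is unbounded in $r$ for every $n\ge2$. Under strong orthogonality it is bounded by a constant depending only on $n$.
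\end{abstract}

\maketitle

\section{Introduction}
Given a tensor $T\in(\C^n)^{\otimes d}$, the orthogonal rank-$r$ approximation problem is
\begin{equation}\label{eq:problem}
\min\Big\{\Big\|T-\sum_{k=1}^r\sigma_kp_k\Big\|:\ \sigma_k\in\C,\ p_k=\bigotimes_{j=1}^dv_{kj},\ p_k\perp p_{k'}\text{ for }k\ne k'\Big\}.
\end{equation}
Mickelin and Karaman \cite{MK} studied this problem for symmetric $T$, under four notions of orthogonality. To each notion they attached a chain of norms
\begin{equation}\label{eq:chain}
\|T\|_\sigma=\|T\|_{\mathcal A_1}\le\|T\|_{\mathcal A_2}\le\dots\le\|T\|,
\end{equation}
where $\|T\|_{\mathcal A_r}^2$ is the part of $\|T\|^2$ that $r$ terms can capture. They showed that the optimizers may all fail to be symmetric, whereas for $r=1$ a symmetric optimizer exists by a theorem of Banach \cite{Banach}.

This article asks how fast the chain \eqref{eq:chain} rises when $T$ is symmetric. For fixed $n$, a symmetric tensor has polynomially many parameters and polynomial rank in $d$, so one might expect polynomially many orthogonal terms to approximate it. We show that the correct number is $d^{\Theta(\log d)}$. The same estimates measure how much is lost by insisting on a symmetric approximation.

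\subsection{Related work}
Orthogonal and strongly orthogonal decompositions were studied by Kolda \cite{Kolda}. Every tensor has an orthogonal decomposition with $n^{d-1}$ terms \cite{LNSU}; Zeng \cite{Zeng} refined this in terms of multilinear ranks. The standard lower bound for approximation comes from $\|T\|^2_{\mathcal A_r}\le r\|T\|_\sigma^2$. It can be exponential for real symmetric tensors \cite{AKU}, but for complex symmetric tensors it never exceeds $\binom{n+d-1}{d}$.

The counterexamples to symmetry in \cite{MK} for orthogonal and strongly orthogonal approximations have $n=2$, $d\le4$ and $r\le3$. They rest on a classification of the symmetric tensors with two orthogonal or three strongly orthogonal terms. For complete orthogonality, see also Li, Usevich and Comon \cite{LUC}.

Closest to our upper bound is work on learning a pure quantum state from $d$ copies with few unexpected measurement outcomes. Lumbreras, Terekhov and Tomamichel \cite{LTT} achieve $O(\log^2d)$ such outcomes in expectation for $n=2$; see \cite{LT} for larger $n$. Our construction can be read as a sequential measurement in complete bases, and the sharp exponent requires $O(\log d)$ unexpected outcomes. We obtain this by posterior sampling, in the spirit of the information ratio of Russo and Van Roy \cite{RVR}.

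Lower bounds for sequential measurements do not apply to \eqref{eq:problem}, since an orthogonal family of rank-one tensors need not come from such a measurement \cite{Bennett}. We instead bound a sum of maximized likelihoods, similar to that of Shtarkov \cite{Shtarkov}, by combining Lov\'asz's orthonormal representations \cite{Lovasz} with a random cutout set of the kind introduced by Mandelbrot \cite{Mandelbrot}.

\subsection{Contributions}
All results are over $\C$. For fixed $n$ and fixed relative error, we show that $\exp O(\log^2d)$ orthogonal terms, chosen independently of $T$, approximate every symmetric $T$. An explicit tensor requires $\exp\Omega(\log^2d)$ terms, even if they are adapted to it. The same tensor requires $\exp\Omega(d)$ strongly orthogonal terms.

The lower bound for orthogonal terms comes from an inequality that does not involve $d$. For $T\in S^d(\C^2)$, the factor $r$ in $\|T\|^2_{\ON_r}\le r\|T\|_\sigma^2$ can be replaced by $\exp(C\sqrt{\log r})$, and this is optimal up to the value of $C$. We deduce that for $n=2$ the cost of symmetry under orthogonality is $\exp\Theta(\sqrt{\log r})$; for $n\ge3$ we prove only the lower bound. Under strong orthogonality, we determine every norm in \eqref{eq:chain} up to a factor depending only on $n$, and show that symmetric approximations attain it up to such a factor.

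Section~\ref{sec:notation} fixes notation, Section~\ref{sec:aux} proves three auxiliary results on rank-one tensors, and Section~\ref{sec:main} contains the main results.

\section{Notation and definitions}\label{sec:notation}
Throughout, $n,d\ge2$ and logarithms are natural. The positive constants $c,C$ are absolute, and $c_n,C_n$ depend only on $n$. They may change between occurrences. We use the Frobenius inner product and norm. The space $S^d(\C^n)$ of symmetric tensors has dimension $D=\binom{n+d-1}{d}\le(d+1)^{n-1}$.

A \emph{term} is a tensor $p=v_1\otimes\dots\otimes v_d$ with unit factors $v_j$. The spectral norm is $\|T\|_\sigma=\max_p\abs{\ip Tp}$. Banach's theorem \cite{Banach} states that for symmetric $T$ the maximum is attained at a term $x^{\otimes d}$.

A family of terms is \emph{orthogonal} if its members are pairwise orthogonal. It is \emph{strongly orthogonal} if, in addition, any two factors in the same mode are parallel or orthogonal. Up to phases, such a family is part of a tensor product of $d$ orthonormal bases. As in \cite{MK}, $\ON_r$ and $\SON_r$ are the sets of linear combinations of such families with at most $r$ members. For $\mathcal A_r=\ON_r$ or $\SON_r$, put
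\begin{align*}
\|T\|^2_{\mathcal A_r}&=\|T\|^2-\inf_{Y\in\mathcal A_r}\|T-Y\|^2=\sup_{\{p_k\}}\sum_k\abs{\ip T{p_k}}^2,\\
\|T\|^2_{\mathcal A_r,\sym}&=\|T\|^2-\inf_{Y\in\mathcal A_r\cap S^d(\C^n)}\|T-Y\|^2.
\end{align*}
In the second line only $Y$ has to be symmetric, not its terms.

For $0<\varepsilon<1$, let $R_{\mathcal A}(n,d,\varepsilon)$ be the least $r$ such that every $T\in S^d(\C^n)$ is within $\varepsilon\|T\|$ of $\mathcal A_r$. The \emph{cost of symmetry} is
\[
\Gamma_{\mathcal A}(n,r)=\sup_d\ \sup_{0\ne T\in S^d(\C^n)}\frac{\|T\|^2_{\mathcal A_r}}{\|T\|^2_{\mathcal A_r,\sym}}.
\]
Banach's theorem gives $\|T\|_{\mathcal A_r,\sym}\ge\|T\|_\sigma$, so $1\le\Gamma_{\mathcal A}(n,r)\le r$. The two other notions in \cite{MK}, complete and partial orthogonality, allow at most $n$ terms, so their cost is at most $n$.

Let $\PP$ be the set of unit vectors in $\C^n$ up to phase, with the metric
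\[
\Delta(x,y)=\sqrt{1-\abs{\ip xy}^2}=\|xx^*-yy^*\|_{\mathrm{op}}.
\]
We write $dx$ for the invariant probability measure and $\abs A$ for the measure of $A\subseteq\PP$. The open ball $B(y,t)$ has measure $t^{2n-2}$ for $t\le1$. A set is \emph{$t$-separated} if its points have mutual distances at least $t$. By Schur's lemma, the orthogonal projection $\Sigma$ onto $S^d(\C^n)$ is
\begin{equation}\label{eq:schur}
\Sigma T=D\int_\PP\ip T{x^{\otimes d}}\,x^{\otimes d}\,dx.
\end{equation}

The letter $E$ denotes a two-dimensional subspace of $\C^n$. The set $\PP(E)$ carries its own invariant probability measure, and is isometric to a sphere in Euclidean $\mathbb R^3$ (the Bloch sphere). For a term $p\in(\C^n)^{\otimes d}$, put
\[
M_E(p)=\max_{x\in\PP(E)}\abs{\ip p{x^{\otimes d}}}.
\]

\section{Orthogonal families of rank-one tensors}\label{sec:aux}
We start by showing that a term correlates with $x^{\otimes d}$ only for $x$ in a small set.

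\begin{lemma}\label{lem:conc}
For every term $p$ and every $0<\beta\le1/4$,
\[
(d+1)\int_{\PP(E)}\abs{\ip p{x^{\otimes d}}}\,dx\le\frac8\beta M_E(p)^{1-2\beta}.
\]
\end{lemma}
\begin{proof}
Let $f(x)=\abs{\ip p{x^{\otimes d}}}$, and let $y\in\PP(E)$ attain $M=M_E(p)$, which we may assume is positive. The largest eigenvalue of $xx^*+yy^*$ is $1+\abs{\ip xy}$. Every unit vector $v$ therefore satisfies
\[
\abs{\ip vx\ip vy}\le\tfrac12(1+\abs{\ip xy})\le1-\tfrac14\Delta(x,y)^2.
\]
Multiplying over the factors of $p$ gives $Mf(x)\le e^{-d\Delta(x,y)^2/4}$. Hence $f\le M^{1-\beta}f^\beta\le M^{1-2\beta}e^{-\beta d\Delta(x,y)^2/4}$ on $\PP(E)$. Since $\Delta(x,y)^2$ is uniform on $[0,1]$, the exponential has integral at most $4/(\beta d)$.
\end{proof}

\subsection{A basis adapted to symmetric tensors}
Let $P_y$ be the orthogonal projection onto $y^\perp$, so that $\|P_yx\|=\Delta(x,y)$, and put
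\[
h(y;x,x')=\min_{\abs\zeta=1}\|P_yx-\zeta P_yx'\|.
\]

\begin{lemma}\label{lem:five}
For any $x_1,\dots,x_5\in\PP$, there are distinct indices $i,j,k$ with $h(x_i;x_j,x_k)\ge\frac1{25}\max_{a,b}\Delta(x_a,x_b)$.
\end{lemma}
\begin{proof}
Let the largest distance be $\Delta(x_1,x_2)=25s>0$, and suppose that all the values of $h$ are at most $s$. Two distances with a common endpoint then differ by at most $s$, so all ten distances lie in $[23s,25s]$.

Let $E=\operatorname{span}(x_1,x_2)$. For $i\ge3$, the component of $x_i$ orthogonal to $E$ has norm at most $h(x_1;x_i,x_2)\le s$, so $x_i$ is within $s$ of $\PP(E)$. We obtain five points of $\mathbb R^3$ with mutual distances in $[21s,27s]$.

These points are affinely dependent, so there are two probability distributions with the same mean, supported on disjoint subsets $I,J$ of them. Draw $U,U'$ from the first and $V,V'$ from the second, independently. Then $2\EE\abs{U-V}^2=\EE\abs{U-U'}^2+\EE\abs{V-V'}^2$, which gives
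\[
2\cdot21^2\le\Big(2-\frac1{\#I}-\frac1{\#J}\Big)27^2\le\frac76\cdot27^2.
\]
This says $882\le850.5$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
Let $c_0=1/300000$. For every probability measure $\nu$ on $\PP$, there is an orthonormal basis $u_1,\dots,u_n$ for which the numbers $m_i=\int\abs{\ip{u_i}x}\,d\nu(x)$ satisfy
\[
m_1^2+(1+c_0)\sum_{i\ge2}m_i^2\le1.
\]
\end{lemma}
\begin{proof}
Draw $y,x,x'$ independently from $\nu$. Put $u_1=y$, and let $u_2,\dots,u_n$ be a uniformly random orthonormal basis of $y^\perp$. For each choice of basis,
\begin{equation}\label{eq:var}
1-\sum_im_i^2=\frac12\EE_{x,x'}\sum_i\big(\abs{\ip{u_i}x}-\abs{\ip{u_i}{x'}}\big)^2,\qquad\sum_{i\ge2}m_i^2\le\EE_x\Delta(x,y)^2.
\end{equation}

Fix $y,x,x'$, and write $\xi=P_yx$, $\xi'=P_yx'$ and $A=\|\xi\|^2+\|\xi'\|^2$. Then $h^2=h(y;x,x')^2=A-2\abs{\ip\xi{\xi'}}$. Let $g$ be a standard complex Gaussian vector in $y^\perp$, and put $X=\abs{\ip g\xi}$ and $X'=\abs{\ip g{\xi'}}$. By homogeneity,
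\[
\EE_{u_2,\dots,u_n}\sum_{i\ge2}\big(\abs{\ip{u_i}x}-\abs{\ip{u_i}{x'}}\big)^2=\EE(X-X')^2.
\]
The matrix $\xi\xi^*-\xi'\xi'^*$ has at most one positive eigenvalue $\lambda_1$ and one negative eigenvalue $-\lambda_2$; we set a missing one to zero. Its trace and Frobenius norm give
\[
(\lambda_1+\lambda_2)^2=A^2-4\abs{\ip\xi{\xi'}}^2\ge Ah^2.
\]
Suppose $h>0$. The variable $X^2-X'^2$ is distributed as $\lambda_1Z_1-\lambda_2Z_2$ with independent standard exponentials $Z_i$. Its absolute value has mean $(\lambda_1^2+\lambda_2^2)/(\lambda_1+\lambda_2)\ge(\lambda_1+\lambda_2)/2$. By Cauchy--Schwarz,
\[
\EE(X-X')^2\ge\frac{(\EE\abs{X^2-X'^2})^2}{\EE(X+X')^2}\ge\frac{Ah^2/4}{2A}=\frac{h^2}8.
\]

Now apply Lemma~\ref{lem:five} to five independent samples from $\nu$. There are $30$ choices of $(i,\{j,k\})$, so $30\,\EE h^2\ge\EE\Delta(x,y)^2/625$. With \eqref{eq:var}, this gives
\[
\EE\Big(1-\sum_im_i^2\Big)\ge\frac{\EE h^2}{16}\ge c_0\,\EE\sum_{i\ge2}m_i^2.
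\]
Some basis therefore satisfies the claim.
\end{proof}

\begin{proposition}\label{prop:basis}
There is an orthonormal basis of $(\C^n)^{\otimes d}$ consisting of terms $p_\omega$, indexed by the words $\omega\in\{1,\dots,n\}^d$, such that
\[
\sum_\omega(1+c_0)^{N(\omega)}\Big(\int_\PP\abs{\ip{p_\omega}{x^{\otimes d}}}\,dx\Big)^2\le1,
\]
where $N(\omega)$ is the number of letters of $\omega$ different from $1$.
\end{proposition}
\begin{proof}
We induct on the length $t$ of the words, starting from $p_\emptyset=1$. Given $p_\omega$, apply Lemma~\ref{lem:step} to the probability measure proportional to $\abs{\ip{p_\omega}{x^{\otimes t}}}\,dx$, and put $p_{\omega i}=p_\omega\otimes u_i$. The new terms form an orthonormal basis. The integral for $p_{\omega i}$ is $m_i$ times the integral for $p_\omega$, so the weighted sum does not increase.
\end{proof}

\subsection{A Bessel inequality with varying vectors}
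For an orthogonal family of terms and a fixed $x$, Bessel's inequality gives $\sum_k\abs{\ip{p_k}{x^{\otimes d}}}^2\le1$. If the exponent is raised slightly, each term may use its own $x\in\PP(E)$.

\begin{proposition}\label{prop:bessel}
Let $p_k=\bigotimes_jv_{kj}$, $1\le k\le r$, be an orthogonal family of terms in $(\C^n)^{\otimes d}$. For $0<\eta\le1/8$,
\[
\sum_kM_E(p_k)^{2+4\eta}\le n^{C/\eta}.
\]
\end{proposition}

Fix the family and $\eta$, and set
\[
\tau=\tfrac16(72n)^{-1/(2\eta)},\qquad\kappa=\eta\tau^2,\qquad\delta=\kappa/n.
\]
The next lemma replaces the single vector in Bessel's inequality by a small set $K$.

\begin{lemma}\label{lem:weight}
Let $\emptyset\ne K\subseteq B(y_0,\delta)$, and put $b(v)=\inf_{y\in K}\abs{\ip vy}$. There is a function $q_K:\PP\to[0,1]$ with the following properties.
\begin{enumerate}
\item $\sum_k\prod_jq_K(v_{kj})\le1$.
\item If $x\in K$ and $b(v)\ge\frac16\abs{\ip vx}$, then $q_K(v)\ge\abs{\ip vx}^{2+2\eta}$.
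\end{enumerate}
\end{lemma}
\begin{proof}
Put $a(v)=\inf_{y\in K}\Delta(v,y)$. For $t>0$ and a unit vector $w$, define
\[
\Phi_{t,w}(v)=\begin{cases}0,&b(v)<t,\\ w,&a(v)<t\le b(v),\\ v,&t\le\min(a(v),b(v)).\end{cases}
\]
This map preserves orthogonality. Indeed, if $v\perp v'$, then $\abs{\ip{v'}y}\le\Delta(v,y)$ for all $y$, so $b(v')\le a(v)$, and likewise $b(v)\le a(v')$. Thus either one image is zero, or both vectors are unchanged.

Let $w$ equal $y_0$ with probability $1-\kappa$, and be uniformly random otherwise. Independently, let $t$ have the distribution function
\[
G(s)=\tfrac12\min(1,s^2/\kappa)+\tfrac12\mathbf 1_{\{s\ge\tau\}},\qquad s\ge0.
\]
Define $q_K(v)=\EE\abs{\ip{\Phi_{t,w}(v)}w}^2$. For independent copies $(t_j,w_j)$, the tensors $\bigotimes_j\Phi_{t_j,w_j}(v_{kj})$ are pairwise orthogonal and have norm $0$ or $1$. Applying Bessel's inequality to $\bigotimes_jw_j$ and taking expectations proves (1).

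For (2), write $a=a(v)$, $b=b(v)$, $\alpha=\abs{\ip vx}$ and $u=\Delta(v,x)$. Then $a\le u$, $b\le\alpha$ and $\alpha^2+u^2=1$. We have
\[
q_K(v)=G(b)-G(\min(a,b))(1-q_0),\qquad q_0=(1-\kappa)\abs{\ip v{y_0}}^2+\kappa/n.
\]
In particular $q_K(v)\ge G(b)q_0$. Since $\abs{\ip v{y_0}}^2\ge\alpha^2-\delta$, we also have
\[
q_0\ge\max\big((1-\kappa)\alpha^2,\ \kappa/n\big).
\]

\emph{Case 1: $b<\tau$.} Use $q_0\ge\kappa/n$ if $b^2\le\kappa$, and $q_0\ge(1-\kappa)\alpha^2\ge b^2/n$ otherwise. Either way, $q_K(v)\ge b^2/(2n)\ge\alpha^2/(72n)$. This is at least $\alpha^{2+2\eta}$, because $\alpha<6\tau$ and $(6\tau)^{2\eta}=1/(72n)$.

\emph{Case 2: $b\ge\tau$ and $u\ge\tau$.} Here $G(b)=1$ and $\alpha^{2\eta}\le(1-\tau^2)^\eta\le1-\kappa$, so $q_K(v)\ge q_0\ge\alpha^{2+2\eta}$.

\emph{Case 3: $b\ge\tau$ and $u<\tau$.} Again $G(b)=1$, and
\[
1-q_K(v)\le G(u)(1-q_0)\le\tfrac12\min(1,u^2/\kappa)(u^2+\kappa)\le u^2.
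\]
Thus $q_K(v)\ge\alpha^2$.
\end{proof}

We now need a set $K$ that contains the maximizer for a given term, but stays away from the points orthogonal to its factors. A set with random holes at all scales does this often enough.

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
Discard the terms with $M_E(p_k)=0$, and let $x_k\in\PP(E)$ attain $M_E(p_k)$. By comparing measures of balls, a maximal $t$-separated subset of $\PP(E)$, $t\le1$, has at most $4/t^2$ points, and at most $25$ of them lie in any ball of radius $2t$ in $\PP(E)$. In particular, $\PP(E)$ is covered by at most $4/\delta^2$ balls of radius $\delta$. Fix one of them, $B(y_0,\delta)$.

For $s=0,1,\dots$, put $\delta_s=2^{-s}\delta$ and choose a maximal $\delta_s$-separated set $\mathcal N_s\subset\PP(E)$. Only finitely many values of $s$ are selected below, and we stop at the largest of them. Mark each ball $B(z,2\delta_s)$, $z\in\mathcal N_s$, independently with probability $\delta_s^\eta\le1/2$. Let $K$ be what remains of $\PP(E)\cap B(y_0,\delta)$ after the marked balls are removed, and put $q_\emptyset=0$.

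Fix $k$ with $x=x_k\in B(y_0,\delta)$. Since $1-2^{-\eta}\ge\eta/2$,
\[
\Pr(x\in K)\ge\prod_s(1-\delta_s^\eta)^{25}\ge\exp\Big(-50\sum_s\delta_s^\eta\Big)\ge e^{-50/\eta}.
\]

Consider a factor $v=v_{kj}$, with $\alpha_j=\abs{\ip vx}>0$. Let $\lambda\le1$ be the norm of its projection onto $E$, and let $z\in\PP(E)$ be orthogonal to $v$. Then $\abs{\ip vy}=\lambda\Delta(y,z)$ for $y\in\PP(E)$. Put $\rho=\Delta(x,z)\ge\alpha_j$. The condition $b(v)\ge\alpha_j/6$ says that $K$ avoids $B(z,\rho/6)$.

If $\rho\ge6\delta$, this condition is automatic, because $K\subseteq B(x,2\delta)$. Otherwise, select $s\ge0$ with $3\delta_s\le\rho<6\delta_s$, and $z'\in\mathcal N_s$ with $\Delta(z,z')<\delta_s$. The ball $B(z',2\delta_s)$ contains $B(z,\rho/6)$ and does not contain $x$. It is marked with probability
\[
\delta_s^\eta\ge(\alpha_j/6)^\eta\ge\alpha_j^{2\eta},
\]
where we used $\alpha_j<6\delta\le1/6$.

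The marks of these balls are independent of the event $x\in K$. If two factors select the same ball, the probability that all selected balls are marked only increases. So, with probability at least $e^{-50/\eta}\prod_j\alpha_j^{2\eta}$, Lemma~\ref{lem:weight}(2) applies to all factors of $p_k$. As $\prod_j\alpha_j=M_E(p_k)$, it follows that
\[
\EE\prod_jq_K(v_{kj})\ge e^{-50/\eta}M_E(p_k)^{2+4\eta}.
\]
Sum over the $k$ with $x_k\in B(y_0,\delta)$ using Lemma~\ref{lem:weight}(1), and then over the covering balls. The result is $\sum_kM_E(p_k)^{2+4\eta}\le4\delta^{-2}e^{50/\eta}$. This is at most $n^{C/\eta}$, since $\delta^{-1}=36n(72n)^{1/\eta}/\eta$.
\end{proof}

\section{Orthogonal approximations to complex symmetric tensors}\label{sec:main}
Table~\ref{tab} collects the results of this section. We first describe the symmetric members of $\ON_r$ for large $d$, then prove the main results, and lastly compare with the real case.

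\begin{table}[ht]
\caption{Results over $\C$, for fixed $n\ge2$ and $0<\varepsilon<1$.}\label{tab}
{\footnotesize
\begin{tabular}{c|c|c}
&\textbf{Number of terms $R$}&\textbf{Cost of symmetry $\Gamma$}\\\hline
$\ON_r$&$\exp\Theta(\log^2d)$&$\exp\Theta(\sqrt{\log r})$ for $n=2$,\\
&(Thm.~\ref{thm:terms})&lower bound for all $n$ (Thm.~\ref{thm:cost})\\\hline
$\SON_r$&$\exp\Theta(d)$ (Cor.~\ref{cor:son})&at most $C_n$ (Thm.~\ref{thm:son})\\\hline
\end{tabular}}
\end{table}

\subsection{Symmetric tensors with few orthogonal terms}
We use two published results. Zhang, Huang and Qi \cite{ZHQ} proved that a complex symmetric tensor of rank $\rho\le d$ is a linear combination of $\rho$ tensors $y^{\otimes d}$. For the second result, say that a finite multiset of nonzero vectors \emph{splits} if it can be partitioned into two nonempty parts whose spans intersect trivially. Lovitz and Petrov \cite[Theorem~4]{LP} proved that a multiset of at least two rank-one tensors splits if its span has dimension at most $\sum_j(d_j-1)$, where $d_j$ is the dimension of the span of its factors in mode $j$.

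\begin{proposition}\label{prop:struct}
If $d\ge2r$, every $Y\in\ON_r\cap S^d(\C^n)$ has the form $\sum_i\sigma_iy_i^{\otimes d}$ with orthonormal $y_i$. Consequently, $\|T\|^2_{\ON_r,\sym}\le n\|T\|_\sigma^2$ for $T\in S^d(\C^n)$.
\end{proposition}
\begin{proof}
Write $Y=\sum_kz_k$ with at most $r$ nonzero, pairwise orthogonal rank-one tensors $z_k$. By \cite{ZHQ}, also $Y=\sum_i\sigma_iy_i^{\otimes d}$ with at most $r$ nonzero summands and pairwise non-parallel unit vectors $y_i$.

The multiset of all $z_k$ and all $-\sigma_iy_i^{\otimes d}$ sums to zero. Split it repeatedly until no part splits. The spans of the parts form a direct sum, so each part sums to zero. A part containing two of the tensors $-\sigma_iy_i^{\otimes d}$ would have $\sum_j(d_j-1)\ge d\ge2r$, and would split by \cite{LP}. The tensors $\sigma_iy_i^{\otimes d}$ are therefore sums over disjoint sets of the $z_k$. Hence they are pairwise orthogonal, and so are the $y_i$. There are at most $n$ of them, which gives the last claim.
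\end{proof}

\subsection{Main results}
Our lower bounds on the number of terms use the unit tensor $W\in S^d(\C^n)$ proportional to the symmetrization of $e_1^{\otimes(d-l)}\otimes e_2^{\otimes l}$, where $l=\lfloor d/2\rfloor$. It satisfies
\begin{equation}\label{eq:W}
\abs{\ip W{x^{\otimes d}}}^2=\binom dl\abs{x_1}^{2(d-l)}\abs{x_2}^{2l},\qquad\|W\|_\sigma^2\le\frac C{\sqrt d},
\end{equation}
where the inequality follows from Banach's theorem and Stirling's formula. We also write
\[
V_m=\sum_{i\le m}\binom di(n-1)^i
\]
for the number of words $\omega\in\{1,\dots,n\}^d$ with $N(\omega)\le m$.

\subsubsection{$\ON_r$ approximations}
We first bound the growth of the chain \eqref{eq:chain}.

\begin{theorem}\label{thm:growth}
Let $E\subseteq\C^n$ be two-dimensional and $T\in S^d(E)$. For every orthogonal family of terms $p_k\in(\C^n)^{\otimes d}$ and every $0<\gamma\le1$,
\[
\sum_k\abs{\ip T{p_k}}^{2+\gamma}\le n^{C/\gamma}\|T\|_\sigma^{2+\gamma}.
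\]
Moreover, for all $r\ge1$,
\[
\|T\|^2_{\ON_r}\le\exp\big(C\sqrt{\log n\log r}\big)\|T\|_\sigma^2.
\]
\end{theorem}
\begin{proof}
Equation~\eqref{eq:schur} for $E$ and Lemma~\ref{lem:conc} with $\beta=\gamma/12$ give
\[
\abs{\ip T{p_k}}\le\frac{96}\gamma M_E(p_k)^{1-\gamma/6}\|T\|_\sigma.
\]
We have $M_E(p_k)\le1$ and $(1-\gamma/6)(2+\gamma)\ge2+\gamma/2$. Proposition~\ref{prop:bessel} with $\eta=\gamma/8$ now proves the first claim, as $(96/\gamma)^3\le n^{C/\gamma}$.

By H\"older's inequality, $\|T\|^2_{\ON_r}\le r^\gamma n^{C/\gamma}\|T\|^2_\sigma$. For $r\ge n$, take $\gamma=\sqrt{\log n/\log r}$. For $r<n$, the trivial bound $r\|T\|_\sigma^2$ suffices.
\end{proof}

\begin{theorem}\label{thm:terms}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item There is an orthogonal family of at most $(nd)^{C\log(D/\varepsilon)}$ terms whose span is within $\varepsilon\|T\|$ of every $T\in S^d(\C^n)$.
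\item If $d$ is sufficiently large in terms of $\varepsilon$, and $W$ is within $\varepsilon$ of $\ON_r$, then $\log r\ge c\log^2d/\log n$.
\end{enumerate}
In particular, $R_{\ON}(n,d,\varepsilon)=\exp\Theta(\log^2d)$ for fixed $n$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Take the basis of Proposition~\ref{prop:basis}. By \eqref{eq:schur}, a symmetric $T$ has $\abs{\ip T{p_\omega}}\le D\|T\|\int\abs{\ip{p_\omega}{x^{\otimes d}}}\,dx$. Therefore
\[
\sum_{N(\omega)>m}\abs{\ip T{p_\omega}}^2\le D^2(1+c_0)^{-m}\|T\|^2.
\]
This is at most $\varepsilon^2\|T\|^2$ for $m=\lceil2\log(D/\varepsilon)/\log(1+c_0)\rceil$. The terms with $N(\omega)\le m$ number $V_m\le(nd)^m$, which proves (1).

Under the assumption of (2), Theorem~\ref{thm:growth} and \eqref{eq:W} give
\[
1-\varepsilon^2\le\|W\|^2_{\ON_r}\le Cd^{-1/2}\exp\big(C\sqrt{\log n\log r}\big).
\]
For large $d$, the exponential must then be at least $d^{1/4}$.
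\end{proof}

Next we use the family in Theorem~\ref{thm:terms}(1) to make many non-orthogonal powers $x^{\otimes d}$ orthogonal, by changing only their first few factors. This also shows that the dependence on $r$ in Theorem~\ref{thm:growth} is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:cost}
For all $r\ge1$ and $n\ge2$,
\[
\Gamma_{\ON}(n,r)\ge\frac1n\exp\big(c\sqrt{\log r}\big),\qquad\Gamma_{\ON}(2,r)\le\exp\big(C\sqrt{\log r}\big).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:growth} and $\|T\|_{\ON_r,\sym}\ge\|T\|_\sigma$. For the lower bound we may assume that $r$ exceeds an absolute constant, since $\Gamma_{\ON}\ge1$ and $c$ may be decreased.

Fix $E$ and let $\ell=\lfloor\exp(c\sqrt{\log r})\rfloor$ with $c$ small. Theorem~\ref{thm:terms}(1), applied to $S^\ell(E)$ with $\varepsilon=1/2$, gives at most $r$ orthogonal terms $p_k\in E^{\otimes\ell}$. They satisfy $\sum_k\abs{\ip T{p_k}}^2\ge3/4$ for every unit $T\in S^\ell(E)$. Summing over an orthonormal basis of $S^\ell(E)$ gives $\sum_k\|\Sigma p_k\|^2\ge\frac34(\ell+1)$.

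Put $M_k=M_E(p_k)$, $S=\sum_kM_k^2$ and $\beta=1/(4\log r)$. By \eqref{eq:schur}, Lemma~\ref{lem:conc} and H\"older's inequality,
\[
\tfrac34(\ell+1)\le\frac{64}{\beta^2}\sum_kM_k^{2(1-2\beta)}\le\frac{64}{\beta^2}r^{2\beta}S^{1-2\beta}\le C\log^2r\,\max(1,S).
\]
Thus $S\ge\exp(c\sqrt{\log r})$, with a smaller $c$.

Let $x_k$ attain $M_k$, and let $X$ contain one unit representative of each distinct point among the $x_k$. For $d>\ell$, define $T_d=\sum_{x\in X}x^{\otimes d}$. The terms $p_k\otimes x_k^{\otimes(d-\ell)}$ are orthogonal, and their inner products with $T_d$ tend to $M_k$ in modulus as $d\to\infty$. Hence $\liminf_d\|T_d\|^2_{\ON_r}\ge S$.

On the other hand, $X$ is $2t$-separated for some $t>0$, so every unit vector has distance at least $t$ from all but at most one point of $X$. Banach's theorem gives $\limsup_d\|T_d\|_\sigma\le1$. By Proposition~\ref{prop:struct}, $\limsup_d\|T_d\|^2_{\ON_r,\sym}\le n$, and so $\Gamma_{\ON}(n,r)\ge S/n$.
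\end{proof}

\subsubsection{$\SON_r$ approximations}
The last construction is not available under strong orthogonality, and the answer changes. For $T\in S^d(\C^n)$, define
\[
\mu_T(A)=D\int_A\abs{\ip T{x^{\otimes d}}}^2dx,\qquad Q_T(t)=\sup_{y\in\PP}\mu_T(B(y,t)).
\]
By \eqref{eq:schur}, $\mu_T(\PP)=\|T\|^2$. For $0<t\le1$ and $\lambda\ge1$, a $t$-separated subset of a ball of radius $\lambda t$ has at most $(2\lambda+1)^{2n-2}$ points. Therefore
\begin{equation}\label{eq:doubling}
Q_T(\lambda t)\le(3\lambda)^{2n-2}Q_T(t).
\end{equation}

\begin{theorem}\label{thm:son}
Given $r\ge1$, let $m\in\{0,\dots,d\}$ be the largest integer with $V_m\le r$, and put $\theta=\sqrt{(m+1)/(2d+2)}$. Every $T\in S^d(\C^n)$ satisfies
\[
c_nQ_T(\theta)\le\|T\|^2_{\SON_r,\sym}\le\|T\|^2_{\SON_r}\le C_nQ_T(\theta).
\]
In particular, $\Gamma_{\SON}(n,r)\le C_n$ for all $r$.
\end{theorem}
\begin{proof}
Write $Q=Q_T$. The middle inequality holds by definition.

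\emph{The first inequality.} Extend $y\in\PP$ to an orthonormal basis, and use this basis in every mode. Let $T_i$ be the component of $T$ on the basis terms with exactly $i$ factors different from $y$. Each $T_i$ is symmetric, and $T_0+\dots+T_m\in\SON_r$. Thus $\sum_{i\le m}\|T_i\|^2\le\|T\|^2_{\SON_r,\sym}$.

A random point of $\PP$ can be written as $x=\sqrt{1-u}\,y+\sqrt u\,w$, where $u$ has density $(n-1)u^{n-2}$ and $w$ is an independent uniform unit vector in $y^\perp$. Then $\ip{T_i}{x^{\otimes d}}$ is $u^{i/2}(1-u)^{(d-i)/2}$ times a form of degree $i$ in $\overline w$. Averaging over the phase of $w$ removes the cross terms, so for $t\le1$
\[
\mu_T(B(y,t))=\sum_iF_i(t),\qquad F_i(t)=\mu_{T_i}(B(y,t))=b_i\int_0^{t^2}u^{i+n-2}(1-u)^{d-i}du,
\]
with $b_i\ge0$ independent of $t$.

For $u\le\theta^2\le1/2$, we have $e^{-(m+1)}\le(1-u)^{d-i}\le1$. With $\lambda=3^{-n}$, this gives $F_i(\lambda\theta)\le\lambda^{2(i+n-1)}e^{m+1}F_i(\theta)$. Use this bound for $i>m$, use $F_i\le\|T_i\|^2$ for $i\le m$, and take the supremum over $y$:
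\[
Q(\lambda\theta)\le\|T\|^2_{\SON_r,\sym}+\lambda^{2n-2}(e\lambda^2)^{m+1}Q(\theta).
\]
By \eqref{eq:doubling}, $Q(\theta)\le(3/\lambda)^{2n-2}\|T\|^2_{\SON_r,\sym}+\frac e9Q(\theta)$, which proves the first inequality.

\emph{The last inequality.} Put $t_s=2^s\theta$, and choose an integer $s_0=s_0(n)\ge0$ such that $32(2s+2+\log n)\le4^s$ for all $s\ge s_0$. If $t_{s_0}^2>1/e$, then $\theta\ge c_n$, and \eqref{eq:doubling} gives $\|T\|^2=Q(2)\le C_nQ(\theta)$. Otherwise, let $s_1\ge s_0$ be the largest integer with $t_{s_1}^2\le1/e$. In this case $m<d$, and so
\begin{equation}\label{eq:logr}
\log r\le\log V_{m+1}\le(m+1)\log\frac{end}{m+1}\le4d\theta^2\log\frac{en}{\theta^2}.
\end{equation}

Let $\Pi$ be the projection onto the span of a strongly orthogonal family of at most $r$ terms, whose factors in mode $j$ belong to the orthonormal basis $a_{j1},\dots,a_{jn}$. For $A\subseteq\PP$, put $T_A=D\int_A\ip T{x^{\otimes d}}x^{\otimes d}dx$. Pair $T_A$ with a unit tensor in the range of $\Pi$. Cauchy--Schwarz and \eqref{eq:schur} then give
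\begin{equation}\label{eq:piece}
\|\Pi T_A\|^2\le\mu_T(A)\min\Big(1,\ D\abs A\sup_{x\in A}\|\Pi x^{\otimes d}\|^2\Big).
\end{equation}

For $s_0\le s\le s_1$, let $A_s$ be the set of $x$ such that $\min_i\Delta(x,a_{ji})<t_s$ for more than $d/2$ modes $j$. Put $A_{s_1+1}=\PP$. These sets increase with $s$. Each of the $nd$ vectors $a_{ji}$ is closer than $t_s$ to at most one point of a $2t_s$-separated set. For $s\le s_1$, such a subset of $A_s$ therefore has fewer than $2n$ points, and $A_s$ is covered by $2n$ balls of radius $2t_s$. The same covering statement holds for $s=s_1+1$, where $2t_s>1$. Hence
\begin{equation}\label{eq:As}
\mu_T(A_s)\le C_n4^{s(n-1)}Q(\theta),\qquad D\abs{A_s}\le C_n(dt_s^2)^{n-1}.
\end{equation}

Now let $s_0\le s\le s_1$ and $x\notin A_s$. Put $t=t_s$, $\eta=1/\log(1/t^2)\le1$ and $\pi_{ji}=\abs{\ip x{a_{ji}}}^2$. For at least $d/2$ modes $j$, the probability vector $(\pi_{ji})_i$ is majorized by $(1-t^2,t^2,0,\dots,0)$. For these modes,
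\[
\sum_i\pi_{ji}^{1+\eta}\le(1-t^2)^{1+\eta}+t^{2+2\eta}\le1-t^2+t^2/e\le e^{-t^2/2}.
\]
For the other modes the sum is at most $1$. By \eqref{eq:logr} and the choice of $s_0$,
\[
\eta\log r\le4d\theta^2(2s+2+\log n)\le dt^2/8.
\]
H\"older's inequality now yields
\[
\|\Pi x^{\otimes d}\|^{2(1+\eta)}\le r^\eta\prod_j\sum_i\pi_{ji}^{1+\eta}\le e^{-dt^2/8},
\]
so $\|\Pi x^{\otimes d}\|\le e^{-dt_s^2/32}$ outside $A_s$.

Finally, partition $\PP$ into $A_{s_0}$ and the sets $A_{s+1}\smallsetminus A_s$. Since $T=T_\PP$, Equations~\eqref{eq:piece} and \eqref{eq:As} give
\[
\|\Pi T\|\le C_nQ(\theta)^{1/2}\Big(1+\sum_{s=s_0}^{s_1}(4^sdt_s^2)^{(n-1)/2}e^{-dt_s^2/32}\Big).
\]
As $dt_s^2\ge4^{s-1}$, the $s$th summand is at most $C_n4^{-s}$. Thus $\|\Pi T\|^2\le C_nQ(\theta)$.
\end{proof}

\begin{corollary}\label{cor:son}
For fixed $n\ge2$ and $0<\varepsilon<1$, we have $R_{\SON}(n,d,\varepsilon)=\exp\Theta(d)$. The lower bound already holds for the tensor $W$.
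\end{corollary}
\begin{proof}
The standard basis gives the upper bound $n^d$. By \eqref{eq:W}, under $\mu_W$ the vector $(\abs{x_i}^2)_i$ has the Dirichlet distribution with parameters $(d-l+1,l+1,1,\dots,1)$, and the phases are independent and uniform. As $d\to\infty$, $\mu_W$ therefore converges weakly to the uniform measure on the circle $\{(e_1+e^{i\phi}e_2)/\sqrt2\}$.

This limit has no atoms and $\PP$ is compact. So there is $t=t(n,\varepsilon)>0$ with $C_nQ_W(t)<1-\varepsilon^2$ for all large $d$, where $C_n$ is the constant in the last inequality of Theorem~\ref{thm:son}. If $\|W\|^2_{\SON_r}\ge1-\varepsilon^2$, that theorem forces $\theta>t$. Then $m+1>2t^2d$ and $r\ge V_m\ge2^m$.
\end{proof}

\subsection{Differences from the real case}
Theorem~\ref{thm:terms}(1) needs complex factors, even when $T$ has real entries. The Chebyshev tensor of \cite{AKU} shows this.

\begin{example}
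Let $T=\operatorname{Re}(e_1+ie_2)^{\otimes d}$, which has $2^{d-1}$ nonzero entries, each equal to $\pm1$. For real unit vectors $v_j$,
\[
\abs{\ip T{v_1\otimes\dots\otimes v_d}}=\Big|\operatorname{Re}\prod_j\big(v_j(1)+iv_j(2)\big)\Big|\le1.
\]
Relative error $\varepsilon$ therefore requires at least $(1-\varepsilon^2)2^{d-1}$ real orthogonal terms. For fixed $\varepsilon$, $\exp O(\log^2d)$ complex orthogonal terms suffice.
\end{example}

\section{Conclusions}
For complex symmetric tensors of fixed mode size, orthogonality and strong orthogonality have opposite advantages. Orthogonal terms reach a fixed accuracy at quasi-polynomial rank, but requiring symmetry can cost an unbounded factor. Strongly orthogonal terms may need exponential rank, but for them Banach's theorem extends to every rank up to a constant depending on $n$.

Two questions remain open. We have not proved an upper bound matching Theorem~\ref{thm:cost} for $n\ge3$: the proof of Proposition~\ref{prop:bessel} uses that a linear form vanishes at only one point of $\PP(E)$ unless it vanishes on all of it. We have also not determined how the exponent in Theorem~\ref{thm:terms} depends on $n$.

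\end{document}
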